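\documentclass[11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\paragr}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Truncated Gaussian Regression Reduces to Ordinary Regression\\ with Optimal Noise Inflation}
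\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a black-box reduction from truncated regression to ordinary regression. In truncated regression the response is $y=f(x)+\xi$ with $\xi\sim\N(0,1)$, and the pair $(x,y)$ is recorded only when $y$ lies in a set $S$. Since the work of \cite{DGTZ19} on linear $f$, efficient estimators have been designed for one model at a time.

Suppose that each of the $n$ recorded samples had probability at least $a$ of surviving, and that $S$ is an arbitrary measurable set given by a membership oracle. Our reduction runs in polynomial time. It discards an arbitrarily small constant fraction of the responses in expectation and replaces the others. Up to total variation distance $1/n$, the kept samples follow the \emph{untruncated} model with the same $f$ and Gaussian noise of standard deviation
\[ O\!\left(\frac{\log^{3/2}(n/a)}{a\,\log\log(n/a)}\right). \]
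Nothing else is assumed about $f$ or the covariates. For $n^{-1/20}\le a\le 1/280$ we prove that this noise level is optimal up to a constant factor, in the worst case over $S$, among all reductions that work for every $f$. The same noise level is attained without knowing $S$ when $S$ is a union of few intervals and $f$ is bounded, with a larger total variation error. It is also attained, with no claim of efficiency, for vector responses with bounded means in any dimension.

As a corollary, every function class that can be learned from Gaussian-noise labels under all covariate distributions can be learned from truncated labels, given the oracle and the survival bound.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many data sets are filtered on the very quantity that one wants to predict. An income survey may enroll only households below a threshold \cite{HW77}, and a sky survey lists only the objects bright enough to be detected. The excluded records leave no trace. Data of this kind are called \emph{truncated}, and regression methods that ignore the filter stay biased no matter how large the sample is.

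In the standard model, which originates in \cite{Tob58,Ame73,HW77}, the response is $y=f(x)+\xi$ with $\xi\sim\N(0,1)$, and $(x,y)$ is seen only if $y\in S$. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ19} showed that a linear $f$ on $\R^k$ can be estimated with error $\tilde O(\sqrt{k/n})$, in polynomial time when $S$ is a finite union of intervals. Later work treated sparse linear functions \cite{DRZ20} and further regression models \cite{IZD20,DSYZ21}. Each of these papers analyzes the truncated likelihood of its own model, and the rates obtained resemble the untruncated ones. This suggests a general question.
\begin{quote}
\emph{Can truncation be removed from regression data before a model is chosen, so that every method for ordinary regression applies? If so, at what cost?}
\end{quote}
The obstacle is that every response has its own unknown mean $f(x^{(i)})$. Without a model for $f$ these means cannot be estimated, and one sample says nothing about the mean of another. The bias has to be removed from a single draw.

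We answer the first question positively and determine the worst-case cost up to a constant factor. We work under two assumptions from \cite{DGTZ19}.
\begin{description}
\item[Assumption I:] given its covariate, each recorded response had probability at least $a$ of falling in $S$.
\item[Assumption II:] the set $S$ is measurable, and we can test whether a given point belongs to it.
\end{description}

Our main result, Theorem~\ref{thm:main}, is a polynomial-time randomized map that reads one truncated response. It discards the response with probability about $1\%$ at most, and otherwise outputs a number whose law is almost exactly $\N(f(x),\sigma^2)$. The map sees neither $x$ nor $f$. For $a\ge 1/\poly(n)$ the noise level is
\begin{equation}\label{eq:rate}
\sigma\asymp\frac{\log^{3/2}n}{a\,\log\log n}.
\end{equation}
Three further results complete the picture.
\begin{itemize}
\item \emph{Unknown sets} (Theorem~\ref{thm:unknown}). Assumption II can be dropped if $S$ is a union of $r$ intervals and $|f|\le R$. The noise level is unchanged. Total variation error $\delta$ is reached once $n$ is of order $r^2(R^2+\log(2/a))/(a\delta)^2$.
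\item \emph{Vector responses} (Theorem~\ref{thm:vector}). For arbitrary $S\subseteq\R^d$ and means of norm at most $R$, such a map exists with $(1+R)^4$ times the noise level \eqref{eq:rate}. There is no dependence on $d$. We do not claim that this map is efficient.
\item \emph{Optimality} (Theorem~\ref{thm:lower}). For $n^{-1/20}\le a\le1/280$ there is a union of $O(\log n)$ intervals for which \eqref{eq:rate} cannot be improved. This holds even if the reduction has unlimited time, processes all samples jointly, and keeps only $n^{3/4}$ of them.
\end{itemize}
In the other direction, ordinary data become truncated data when we delete the responses outside $S$. So for constant $a$, and up to the loss of a constant fraction of the samples, truncated regression lies between ordinary regression at noise level $1$ and at noise level \eqref{eq:rate}.

The scope of these results has three limits. First, the probability of discarding a sample may depend on its mean, so the covariates are mildly reweighted. Second, Assumption I is pointwise, whereas the formal theorem of \cite{DGTZ19} needs only an averaged version. Third, the lower bound concerns reductions that work for all $f$. An estimator built for one class can lose fewer logarithmic factors.

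\paragr{Learning, Inference and Noisy Activation Functions.} Under Assumptions I and II, any distribution-free learner for Gaussian-noise regression becomes a learner for truncated regression (Corollary~\ref{cor:learn}). The class need not be convex or parametric, and the learner need not use a likelihood. The same holds for functions that are bounded below and observed through a noisy ReLU, a setting that \cite{DGTZ19} treated for linear functions. Since the new noise is Gaussian, finite-sample inference also carries over. For linear $f$ we obtain confidence intervals for every fixed design, with no bound on the norm of the coefficients (Corollary~\ref{cor:linear}).

\subsection{Overview of the Techniques}

Adding Gaussian noise to an untruncated response $y$ splits it into two independent Gaussian parts, $y=u\cos\theta+g\sin\theta$, where $\sin\theta=1/\sigma$. The rescaled part $\sigma g$ has the law we want. Conditioning on $y\in S$ makes $u$ and $g$ dependent and biases $g$. We repair this by rejection: we keep $\sigma g$ with a probability $H(u,g)$ whose average over $u$ does not depend on $g$, whatever the unknown mean is.

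If $S$ contains a long interval, it suffices to accept when $u\cos\theta$ is well inside it. A general $S$ contains no interval. Instead we require that the first $D\asymp\log n/\log\log n$ Hermite coefficients of $H(\cdot,g)$ do not depend on $g$. These are linear constraints on $H$. On the real line we impose them separately on each unit interval and solve the resulting convex program.

The main difficulty is to show that the constraints leave room to keep most samples. By duality this is an inequality about functions $P(u,g)$ that have degree $D$ in $u$ but are almost arbitrary in $g$ (Proposition~\ref{prop:dual}). We view $P$ as a polynomial in $u$ with values in $L^p$, where $p-1\asymp 1/\log n$. A complex-analytic argument shows that a polynomial with values in any Banach space is nearly constant at scale $1/D$ around most points. Hypercontractivity then controls the dependence on $g$ at the cost of a factor $\sqrt{\log n}$. Choosing the scale by a stopping time gives the sharp factor $1/a$.

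For the lower bound we take about $D$ short intervals and an exponential sum that changes sign on both sides of each. The sum defines a test that Gaussian data pass and that the output of every reduction fails.

\subsection{Further Related Work}

Efficient estimation of a truncated Gaussian with a membership oracle began with \cite{DGTZ18}, and mean testing was studied in \cite{CGWY25}. Unknown truncation sets were considered in \cite{KTZ19,LMZ24,VW26}. The work closest to Theorem~\ref{thm:unknown} is \cite{KMKC26}, which learns a linear $f$ in polynomial time when $S$ is an unknown union of intervals. It assumes sub-Gaussian covariates and a bound on the average survival probability, so its assumptions and ours are incomparable. These works estimate or test parameters. They do not simulate untruncated responses with unrestricted means.

Simulating one experiment from another is the subject of the theory of Blackwell and Le Cam \cite{Bla53,LC64}, and our use of duality follows that tradition. Asymptotic equivalence theorems for regression, such as \cite{GN98}, need a smooth regression function. Single-sample reductions appear in average-case complexity as rejection kernels \cite{BBH18}. The work closest to ours in spirit is that of Lou, Bresler and Pananjady, who reduce from Laplace, Erlang and uniform location families \cite{LBP24} and from Gaussian ones \cite{LBP25}. A truncated Gaussian family is not a location family, and for arbitrary $S$ there is no formula to invert.

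Two of our tools come from other areas. The Gaussian splitting is known in selective inference as data fission \cite{RY23,LDWR25}. The principle that a low-degree Gaussian polynomial is locally nearly constant, and its proof by random rotation, are due to Kane \cite{Kan11} and were developed in \cite{OST20,KM21}. We need a version for Banach-valued polynomials that controls all orders with linear dependence on the degree, and we prove it in Lemma~\ref{lem:taylor}.

\section{Preliminaries}\label{sec:prelim}

\paragr{Notation.} The letters $C$ and $c$ denote positive absolute constants that may change from line to line. We write $t_+=\max\{t,0\}$. The Euclidean norm of a vector and the Lebesgue measure of a set are both written $|\cdot|$. The standard normal density is $\phi$. Unless we say otherwise, expectations and norms $\|\cdot\|_p$ refer to independent standard Gaussian variables. The density of $\N(\mu,I)$ relative to $\N(0,I)$ is
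\[ L_\mu(y)=\exp\big(\langle\mu,y\rangle-|\mu|^2/2\big). \]

\paragr{Gaussian Polynomials.} Let $h_j$ be the orthonormal Hermite polynomials, indexed by multi-indices when $d>1$. Let $\Pi_m$ be the projection onto Hermite degree $m$. Then $\|\Pi_mL_\mu\|_2^2=|\mu|^{2m}/m!$.

\begin{fact}[Hypercontractivity, {\cite[Chapter 5]{Jan97}}]\label{fact:hyper}
For $1<p\le2$ and $F\in L^2$ we have $\|\Pi_mF\|_2\le(p-1)^{-m/2}\|F\|_p$. If $F$ is a polynomial of degree at most $m$, then $\|F\|_8\le7^{m/2}\|F\|_2$.
\end{fact}

\begin{fact}[{\cite[Theorem 8]{CW01}}]\label{fact:cw}
Let $A$ be a polynomial of degree at most $j$, where $j\ge1$, in a standard Gaussian vector, with values in a Banach space. If $\Prob(\|A\|\le t)\ge1/2$, then $(\E\|A\|^2)^{1/2}\le(Cj)^jt$.
\end{fact}

\paragr{Hellinger Distance.} For finite measures with densities $p,q$ let $d_H^2=\int(\sqrt p-\sqrt q)^2$. This quantity is subadditive over sums of measures and over products of probability measures. The total variation distance between probability measures is at most $d_H$.

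\paragr{Model of Computation.} We count operations on real numbers, Gaussian and uniform draws, and calls to the \emph{membership oracle} of $S$, which returns $\one_S(y)$ on input $y$.

\section{Truncated Regression Model}\label{sec:model}

Let $S\subseteq\R^d$ be measurable. The case of main interest is $d=1$. We write $\N(\mu,I,S)$ for $\N(\mu,I)$ conditioned on $S$. The covariates $x^{(1)},\dots,x^{(n)}$ and the function $f$ are arbitrary, and we set $\mu_i=f(x^{(i)})$. Given the covariates, the responses are independent and $y^{(i)}\sim\N(\mu_i,I,S)$.

\begin{definition}[\textsc{Survival Probability}]
We let $\alpha(\mu)=\E[\one_SL_\mu]$ be the mass of $S$ under $\N(\mu,I)$.
\end{definition}

\begin{assumption}[\textsc{Survival Bound}]\label{asp:survival}
There is a known $a\in(0,1]$ with $\alpha(\mu_i)\ge a$ for all $i$.
\end{assumption}

A reduction marks a discarded sample by $\bot$. Its goal is output of the following kind.

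\begin{definition}[\textsc{Clean Responses}]\label{def:clean}
Let $z=(z^{(1)},\dots,z^{(n)})$ be random, with entries in $\R^d\cup\{\bot\}$, and let $T=\{i:z^{(i)}\ne\bot\}$. We call $z$ \emph{$\sigma$-clean} if, conditionally on $T$, the entries $z^{(i)}$ with $i\in T$ are independent with laws $\N(\mu_i,\sigma^2I)$.
\end{definition}

Thus, given $T$, the pairs $(x^{(i)},z^{(i)})_{i\in T}$ form an ordinary fixed-design regression sample.

Throughout, $n\ge2$, and $\eps\in(0,1/2]$ is the fraction of samples that we are willing to discard. We fix a large absolute constant $C_1$, then a much larger one $C_2$, and put
\begin{equation}\label{eq:sigma}
\ell=\log\frac{16n^3}{\eps a},\qquad \sigma_*=\frac{C_2\,\ell^{3/2}}{\eps^4a\log\ell}.
\end{equation}

\section{Reducing Truncated Regression to Ordinary Regression}\label{sec:main}

Our main theorem reads as follows.

\begin{theorem}\label{thm:main}
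Let $S\subseteq\R$ be a measurable set with a membership oracle. There is a randomized map $K:\R\to\R\cup\{\bot\}$, computable in time $\poly(n/(\eps a))$, with the following property. For every $\mu\in\R$ with $\alpha(\mu)\ge a$ there is $p(\mu)\in[1-\eps,1]$ such that, if $y\sim\N(\mu,1,S)$, the law of $K(y)$ is within total variation distance $n^{-3}$ of
\[ p(\mu)\,\N(\mu,\sigma_*^2)+(1-p(\mu))\,\delta_\bot . \]
Hence, under Assumption~\ref{asp:survival}, applying $K$ independently to the $n$ responses gives a vector within distance $1/n$ of a $\sigma_*$-clean vector whose entries are kept independently with probabilities $p(\mu_i)$.
\end{theorem}

Sections~\ref{sec:filters} to~\ref{sec:exist} hold in any dimension $d$.

\subsection{Filters}\label{sec:filters}

Let $\sigma\ge2$ and define $\theta\in(0,\pi/6]$ by $\sin\theta=1/\sigma$. Given $y$, draw $g\sim\N(y\sin\theta,\cos^2\theta\,I)$ and define $u$ by
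\begin{equation}\label{eq:split}
y=u\cos\theta+g\sin\theta .
\end{equation}
If $y\sim\N(\mu,I)$, then $u\sim\N(\mu\cos\theta,I)$ and $g\sim\N(\mu\sin\theta,I)$ are independent. In particular $\sigma g\sim\N(\mu,\sigma^2I)$. From now on $y$ is regarded as the function \eqref{eq:split} of $(u,g)$.

\begin{definition}[\textsc{Filter}]
A \emph{filter} for $S$ is a measurable function with $0\le H(u,g)\le\one_S(y)$. To apply it to $y$, draw $(u,g)$ as above, output $\sigma g$ with probability $H(u,g)$, and output $\bot$ otherwise.
\end{definition}

For a filter $H$ define
\[ c_\mu(g)=\E_u[H(u,g)L_{\mu\cos\theta}(u)],\qquad \bar c_\mu=\E[HL_\mu(y)],\qquad
\err_\mu(H)=\E_{g\sim\N(\mu\sin\theta,I)}\,|c_\mu(g)-\bar c_\mu| . \]
On input $y\sim\N(\mu,I,S)$, the kept part of the output has density $c_\mu(g)/\alpha(\mu)$ relative to $\N(\mu,\sigma^2I)$, because $H$ vanishes off $S$. The output is therefore within total variation distance
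\begin{equation}\label{eq:tv}
\err_\mu(H)/(2\alpha(\mu))
\end{equation}
of $p\,\N(\mu,\sigma^2I)+(1-p)\delta_\bot$, where $p=\bar c_\mu/\alpha(\mu)$.

\subsection{Outline of Proof of Theorem~\ref{thm:main}}

Fix a degree $D\ge1$. Let $\mathcal P_D$ be the closed subspace of $L^2$ consisting of the functions
\[ P(u,g)=\sum_{|j|\le D}h_j(u)\,P_j(g),\qquad P_j\in L^2,\quad \E P_j=0, \]
where $|j|$ is the degree of $h_j$. Let $\Gamma$ be the orthogonal projection onto $\mathcal P_D$. Then
\begin{equation}\label{eq:gamma}
\|\Gamma H\|_2^2=\sum_{|j|\le D}\Var_g\big(\E_u[H(u,g)h_j(u)]\big).
\end{equation}
We think of $H$ as \emph{balanced} when this quantity is small. The proof has three steps.
\begin{enumerate}
\item[(a)] A balanced filter has small error (Section~\ref{sec:error}).
\item[(b)] Some balanced filter keeps most samples (Section~\ref{sec:exist}).
\item[(c)] On an interval of length one, such a filter can be computed (Section~\ref{sec:cell}).
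\end{enumerate}
Section~\ref{sec:proofmain} combines the unit intervals.

\subsection{Error of a Balanced Filter}\label{sec:error}

\begin{lemma}\label{lem:error}
For every filter $H$, every $\mu$, and every polynomial $q$ of degree at most $D$,
\[ \err_\mu(H)\le2\,\E\big[H\,|L_{\mu\cos\theta}(u)-q(u)|\,L_{\mu\sin\theta}(g)\big]+2e^{|\mu|^2\sin^2\theta/2}\,\|q\|_2\,\|\Gamma H\|_2 . \]
\end{lemma}

\begin{proof}
Let $M(g)=\E_u[Hq]$. By \eqref{eq:gamma} and Cauchy--Schwarz, $\|M-\E M\|_2\le\|q\|_2\|\Gamma H\|_2$. The mean absolute deviation of a variable from its mean is at most twice that from any constant. Hence
\[ \err_\mu(H)\le2\,\E\big[|c_\mu-M|\,L_{\mu\sin\theta}(g)\big]+2\,\E\big[|M-\E M|\,L_{\mu\sin\theta}(g)\big]. \]
Apply the triangle inequality to the first term and Cauchy--Schwarz to the second.
\end{proof}

\subsection{Existence of Balanced Filters}\label{sec:exist}

For $R\ge0$ and $B\ge3$ put
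\begin{equation}\label{eq:eta}
\eta=(1+R)\,D\,\theta\sqrt{\log B}+1/B .
\end{equation}
The next inequality is the technical core of the paper. It is proved in Appendices~\ref{app:circle} to~\ref{app:dual}.

\begin{proposition}\label{prop:dual}
Let $W$ be a finite convex combination of functions $L_\mu$ with $|\mu|\le R$, and let $\alpha_W=\E[\one_SW]$. For every $P\in\mathcal P_D$ with $\|P\|_2\le B$,
\[ \E\big[\one_S(y)\,(W(y)+P(u,g))_+\big]\ \ge\ \alpha_W-C\eta^{1/4}\alpha_W^{3/4}. \]
\end{proposition}

\begin{lemma}\label{lem:exist}
Let $\mathcal M$ be a nonempty set of means with $|\mu|\le R$ and $\alpha(\mu)\ge a_0>0$. There is a filter $H$ such that, for all $\mu\in\mathcal M$,
\[ \bar c_\mu-B\|\Gamma H\|_2\ \ge\ \big(1-C(\eta/a_0)^{1/4}\big)_+\,\alpha(\mu). \]
In particular $\|\Gamma H\|_2\le1/B$.
\end{lemma}

\begin{proof}
Let $\lambda=(1-C(\eta/a_0)^{1/4})_+$. One player chooses a filter $H$. The other chooses $W$ in the convex hull of $\{L_\mu:\mu\in\mathcal M\}$ and $P\in\mathcal P_D$ with $\|P\|_2\le B$. The payoff is $\E[H(W+P)]-\lambda\alpha_W$.

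The best reply to $(W,P)$ is $H=\one_S\one\{W+P>0\}$, and its payoff is nonnegative by Proposition~\ref{prop:dual}. The filters form a convex and weakly compact subset of $L^2$, and the payoff is affine and continuous in each player's choice. By the minimax theorem \cite{Sio58}, one filter has nonnegative payoff against all $(W,P)$. Take $W=L_\mu$ and note that $\min_P\E[HP]=-B\|\Gamma H\|_2$.
\end{proof}

\subsection{Computing a Filter on a Unit Interval}\label{sec:cell}

Now let $d=1$, and set
\[ \sigma=\sigma_*,\qquad D=\lceil C_1\ell/\log\ell\rceil,\qquad B=e^{C_1\ell}. \]
Define $\eta$ by \eqref{eq:eta} with $R=0$. Since $\theta\le2/\sigma_*$,
\begin{equation}\label{eq:etasmall}
\eta\le c_1\eps^4a,
\end{equation}
where the choice of $C_1$ and $C_2$ makes the constant $c_1$ as small as we wish.

The \emph{cells} are the intervals $I_j=[j-\frac12,j+\frac12)$ with $j\in\mathbb Z$. A filter for a subset of $I_j$ is always applied in coordinates centered at $j$: it receives $y-j$, and $j$ is added to its output. The quantities $c_\mu$, $\bar c_\mu$ and $\err_\mu$ are translated accordingly. The following lemma is proved in Appendix~\ref{app:cell}.

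\begin{lemma}\label{lem:cell}
Given a membership oracle for $A\subseteq I_j$, one can compute in time $\poly(e^\ell)$ a filter $H$ for $A$ that, with probability at least $1-e^{-\ell}$, satisfies
\begin{enumerate}
\item[(i)] $\int_A\Prob(\text{output is }\bot\mid y)\,dy\le C(\eta^{1/4}|A|^{3/4}+\eta)$;
\item[(ii)] $\err_\mu(H)\le e^{-3\ell}$ whenever $|\mu-j|\le3\sqrt\ell$.
\end{enumerate}
If $A$ is given as a list of intervals, the computation never fails and takes time polynomial in $e^\ell$ and the length of the list.
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

On input $y\in I_j$, the map $K$ runs Lemma~\ref{lem:cell} on $S\cap I_j$ and applies the resulting filter. Conditioning on the success of this computation changes the output law by at most $e^{-\ell}$. Properties (i) and (ii) are preserved when filters are averaged. So we may assume that each cell has a fixed filter $H_j$ satisfying both.

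\paragr{Accuracy.} All cells have the same target $\N(\mu,\sigma_*^2)$, so their errors add. At most $6\sqrt\ell+1$ cells are covered by (ii). The other cells are at distance at least $2.5\sqrt\ell$ from $\mu$, and for them we use $\err_\mu\le2\bar c_\mu$. This gives, for every $\mu\in\R$,
\begin{equation}\label{eq:sumerr}
\sum_j\err_\mu(H_j)\le(6\sqrt\ell+1)e^{-3\ell}+4e^{-3\ell}\le e^{-\ell}.
\end{equation}
As in \eqref{eq:tv}, the total variation error is at most $e^{-\ell}+e^{-\ell}/(2a)\le n^{-3}$.

\paragr{Discarded mass.} Let $\phi_j^+$ and $\phi_j^-$ be the supremum and infimum of $\phi(\cdot-\mu)$ on $I_j$. Then
\[ \sum_j\phi_j^+\le2,\qquad \sum_j(\phi_j^+)^4/(\phi_j^-)^3\le C,\qquad \sum_j\phi_j^-|S\cap I_j|\le\alpha(\mu). \]
By (i), H\"older's inequality and \eqref{eq:etasmall}, the probability of $\bot$ is at most
\begin{equation}\label{eq:sumloss}
\frac{C}{\alpha(\mu)}\sum_j\phi_j^+\big(\eta^{1/4}|S\cap I_j|^{3/4}+\eta\big)\le C\Big(\frac{\eta}{\alpha(\mu)}\Big)^{1/4}+\frac{C\eta}{\alpha(\mu)}\le\frac\eps4 .
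\end{equation}
The claim about $n$ responses follows by adding the errors. \qed

\subsection{Full Description of the Algorithm}

\begin{algorithm}[H]
\caption{The map $K$. The grid and the program are specified in Appendix~\ref{app:cell}.}
\begin{algorithmic}[1]
\State $j\gets$ the integer with $y\in I_j$
\State Estimate the length of $S$ inside each grid interval of $I_j$ by random oracle calls
\State $H\gets$ the step filter given by a near-maximizer of the concave program \eqref{eq:program}
\State Draw $g\sim\N((y-j)\sin\theta,\cos^2\theta)$ and set $u\gets(y-j-g\sin\theta)/\cos\theta$
\State \textbf{return} $j+\sigma_*g$ with probability $H(u,g)$, and $\bot$ otherwise
\end{algorithmic}
\end{algorithm}

\section{Unknown Truncation Sets and Vector Responses}\label{sec:extensions}

\subsection{Unknown Unions of Intervals}

\begin{theorem}\label{thm:unknown}
Let $S\subseteq\R$ be an unknown union of at most $r$ intervals. Suppose that Assumption~\ref{asp:survival} holds and that $|\mu_i|\le R$ for all $i$. Let $R'=R+\sqrt{2\log(16/(\eps a))}$, let $\delta\in(0,1)$, and suppose that
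\[ n\ge\frac{C\,r^2R'^2}{\eps^5a^2\delta^2}. \]
There is a $\poly(n)$-time algorithm that, given only the responses and $R,a,\eps$, outputs a vector within total variation distance $\delta$ of a $\sigma_*$-clean vector. It discards at most $\eps n$ samples in expectation.
\end{theorem}

We estimate $S$ from a small part of the data. Short gaps in $S$ go unnoticed, but the added noise smooths out their effect, so they enter the squared Hellinger distance only quadratically.

\begin{proof}
Let $\Delta=128R'/(\eps^2n)$, $h=2r\Delta$ and $\tau=\eps a/16$. The bound on $n$ gives $\Delta\le1$ and $h\le\tau/4$.

Make each sample a \emph{pilot} independently with probability $\eps/4$. Cut $\R$ into bins of length $\Delta$, and let $\hat S$ be the union of the bins that contain a pilot response. Almost surely, each of these bins either has its interior inside $S$ or has an endpoint of $S$ in its interior. Hence $|\hat S\setminus S|\le h$.

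Call $I_j$ \emph{heavy} if $|\hat S\cap I_j|\ge\tau$. For each heavy cell compute a filter $H_j$ for $\hat S\cap I_j$ by Lemma~\ref{lem:cell}. Apply $H_j$ to the non-pilot responses in $\hat S\cap I_j$, and discard all other samples.

\paragr{Discarded samples.} We bound five contributions in expectation.
\begin{itemize}
\item There are $\eps n/4$ pilots.
\item At most $\eps n/8$ responses fall outside $[-R',R']$.
\item A bin with $m$ responses contributes $m(1-\eps/4)^m\le4/\eps$ responses outside $\hat S$. At most $4R'/\Delta$ bins meet $[-R',R']$, so they contribute at most $\eps n/8$.
\item A non-pilot response falls in $\hat S$ but not in a heavy cell with probability at most $\tau\sum_j\phi_j^+/a\le\eps/8$.
\item In a heavy cell $|\hat S\cap I_j|\le2|S\cap I_j|$. So \eqref{eq:sumloss} applies, and the filters reject a response with probability at most $\eps/4$.
\end{itemize}
The total is less than $\eps n$.

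\paragr{Accuracy.} Condition on the pilots and their responses. The remaining outputs are then independent. Fix one of them, with mean $\mu$, and a heavy cell $I_j$. Below, expectations over $g$ refer to its law under the untruncated input $y\sim\N(\mu,1)$.

Let $c_j(g)$ be the function $c_\mu$ of the filter $H_j$. The output kept from this cell has density $(c_j(g)-e_j(g))/\alpha(\mu)$ relative to $\N(\mu,\sigma_*^2)$, where
\[ 0\le e_j(g)\le\int_{(\hat S\setminus S)\cap I_j}\phi(y\mid g)\,dy \]
and $\phi(y\mid g)$ is the conditional density of $y\sim\N(\mu,1)$ given $g$. A Gaussian integral gives
\[ \E_g\,\phi(y\mid g)^2\le Ce^{-(y-\mu)^2/(1+\sin^2\theta)}\le C\phi(y-\mu)^{8/5}. \]
By Minkowski's inequality, $\E e_j^2\le Ch^2(\phi_j^+)^{8/5}$.

Let $c_j'=\E[c_j-e_j]$. By Lemma~\ref{lem:cell}(i) and \eqref{eq:etasmall}, the filter keeps at least half of the Lebesgue measure of $\hat S\cap I_j$. Therefore $c_j'\ge\phi_j^-(\tau/2-h)\ge\phi_j^-\tau/4$.

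For $s\ge0$ and $t>0$ we have $(\sqrt s-\sqrt t)^2\le\min\{|s-t|,(s-t)^2/t\}$. If $s-t=s_1+s_2$, then considering the larger of $|s_1|$ and $|s_2|$ bounds this by $2|s_1|+4s_2^2/t$. Take $s=c_j-e_j$, $t=c_j'$ and $s_1=c_j-\E c_j$. This gives
\[ \E\Big(\sqrt{c_j-e_j}-\sqrt{c_j'}\Big)^2\le2\,\err_\mu(H_j)+\frac{Ch^2(\phi_j^+)^{8/5}}{\tau\,\phi_j^-}. \]
Sum over the heavy cells, using \eqref{eq:sumerr} and $\sum_j(\phi_j^+)^{8/5}/\phi_j^-\le C$. The output is at squared Hellinger distance at most $(2e^{-\ell}+Ch^2/\tau)/a$ from the mixture of $\N(\mu,\sigma_*^2)$ and $\delta_\bot$ that has the same probability of $\bot$. Summing over the samples,
\[ d_H^2\le\frac1{n^2}+\frac{Cr^2R'^2}{\eps^5a^2n}\le\delta^2 . \]
A mixture of $\sigma_*$-clean laws with the same means is $\sigma_*$-clean, so we may average over the pilots.
\end{proof}

\subsection{Vector Responses}

\begin{theorem}\label{thm:vector}
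Let $S\subseteq\R^d$ be measurable, let $R\ge0$, and let $\sigma=(1+R)^4\sigma_*$. There exists a randomized map $K:\R^d\to\R^d\cup\{\bot\}$ with the following property. If $|\mu|\le R$, $\alpha(\mu)\ge a$ and $y\sim\N(\mu,I,S)$, then $K(y)$ is within total variation distance $n^{-3}$ of $p(\mu)\N(\mu,\sigma^2I)+(1-p(\mu))\delta_\bot$ for some $p(\mu)\in[1-\eps,1]$.
\end{theorem}

\begin{proof}
Take $D=\lceil8(1+R)^2\ell/\log\ell\rceil$ and $B=e^{R^2+C_1\ell}$. Then $\eta$ from \eqref{eq:eta} again satisfies \eqref{eq:etasmall}. Apply Lemma~\ref{lem:exist} to the set of all admissible $\mu$. It gives a filter with $\bar c_\mu\ge(1-\eps)\alpha(\mu)$ and $\|\Gamma H\|_2\le1/B$.

In Lemma~\ref{lem:error} let $q$ be the projection of $L_{\mu\cos\theta}$ onto degrees at most $D$. With $m=D+1$ we get
\[ \err_\mu(H)\le2e^{R^2/2}\big(R^m/\sqrt{m!}+1/B\big). \]
Since $\log\ell\le\sqrt\ell$, we have $R^{2m}/m!\le(eR^2/m)^m\le e^{-m}\ell^{-m/2}\le e^{-R^2-4\ell}$. Thus $\err_\mu(H)\le e^{-\ell}$, and \eqref{eq:tv} finishes the proof.
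\end{proof}

\section{Optimality of the Noise Level}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $n$ exceed a large absolute constant and let $n^{-1/20}\le a\le1/280$. There is a union $S\subseteq[0,1]$ of at most $\log n$ intervals, with $\alpha\ge a$ on $[-1,1]$, for which the following holds. Consider any randomized function of all $n$ responses. Suppose that for every $(\mu_1,\dots,\mu_n)\in[-1,1]^n$ its output is within total variation distance $1/2$ of a $\sigma$-clean vector with $\Prob(|T|\ge n^{3/4})\ge2/3$. Then
\[ \sigma\ge\frac{c\,\log^{3/2}n}{a\,\log\log n}. \]
\end{theorem}

For fixed $\eps$ this matches \eqref{eq:sigma}. The theorem extends to vector responses by taking $S\times\R^{d-1}$.

\begin{proof}
Put
\[ r=\Big\lfloor\frac{\log n}{50\log\log n}\Big\rfloor,\qquad \lambda=\frac{20a}r,\qquad S=\bigcup_{i=0}^{r-1}\Big[\frac ir,\frac ir+\lambda\Big]. \]
Since $\phi(2)>1/20$, we have $\alpha\ge a$ on $[-1,1]$. Also $\lambda\le1/(14r)$. Adding independent Gaussian noise raises the noise level of a reduction, so it suffices to rule out
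\[ \sigma=\frac{\sqrt{\log n}}{40\lambda}=\frac{r\sqrt{\log n}}{800a}. \]

\paragr{An exponential sum.} Let $b$ range over the $2r$ points $i/r\pm2\lambda$ with $0\le i<r$, and set
\[ G(t)=\prod_b\sinh\frac{t-b}{2r}=\sum_{j=0}^{2r}\gamma_je^{\nu_jt},\qquad \nu_j=-1+\frac jr . \]
Then $\sum_j|\gamma_j|\le\prod_b\cosh(b/2r)\le e$. Let $\chi(z)=-1$ if $z/\sigma^2\in[0,\lambda]$, let $\chi(z)=1$ if $z/\sigma^2\in[-4\lambda,-3\lambda]$, and let $\chi(z)=0$ otherwise, including for $z=\bot$.

Take $y\in[i/r,i/r+\lambda]$ and $t=y-z/\sigma^2$. If $\chi(z)=-1$, then $|t-i/r|\le\lambda$ and $G(t)<0$. If $\chi(z)=1$, then $t-i/r\in[3\lambda,5\lambda]$ and $G(t)>0$. In both cases $t$ is at distance at least $\lambda$ from the roots $i/r\pm2\lambda$, and at least $1/(2r)$ from the other roots. As $|\sinh s|\ge|s|$,
\begin{equation}\label{eq:sign}
\chi(z)\,G(y-z/\sigma^2)\ge a^2(2r)^{-4r}\,|\chi(z)|\qquad\text{for all }y\in S,\ z\in\R .
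\end{equation}

\paragr{The test.} Define $\psi(\nu_j,\bot)=0$ and
\[ \psi(\nu_j,z)=\chi(z)\,\gamma_j\exp\Big(\frac{z^2}{2\sigma^2}-\frac{\nu_jz}{\sigma^2}\Big). \]
Then $|\psi|\le e^2n^{1/200}$. For means $\mu_i\in\{\nu_0,\dots,\nu_{2r}\}$ let
\[ \Psi=\sum_i\psi(\mu_i,z^{(i)}),\qquad M=\sum_i|\chi(z^{(i)})|,\qquad \mathcal E=\{M\ge n^{3/4}/4\text{ and }\Psi\le n^{0.51}\}. \]

\paragr{Clean vectors pass.} The product of $\psi(\nu_j,z)$ and the density of $\N(\nu_j,\sigma^2)$ is a constant multiple of $\chi(z)$, whose integral is zero. So, given $T$, the sum $\Psi$ has mean zero and variance at most $e^4n^{1.01}$. Each kept entry has $\chi=-1$ with probability $1/2-o(1)$. By Chebyshev's inequality, $\mathcal E$ has probability at least $2/3-o(1)$ for the clean vector. It therefore has probability at least $1/6-o(1)$ for the output of the reduction, for every choice of the means.

\paragr{Reductions fail.} Draw the $\mu_i$ independently, with $\Prob(\mu_i=\nu_j)$ proportional to $\alpha(\nu_j)e^{\nu_j^2/2}$. Given the responses and the output, the $\mu_i$ are still independent, and $\Prob(\mu_i=\nu_j)$ is now proportional to $e^{\nu_jy^{(i)}}$. Write $y=y^{(i)}$ and $z=z^{(i)}$. By \eqref{eq:sign}, for $z\ne\bot$ the conditional mean of $\psi(\mu_i,z)$ is
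\[ \frac{e^{z^2/(2\sigma^2)}\,\chi(z)\,G(y-z/\sigma^2)}{\sum_je^{\nu_jy}}\ \ge\ \frac{a^2(2r)^{-4r}}{e(2r+1)}\,|\chi(z)|\ \ge\ n^{-0.2}\,|\chi(z)| . \]
The last step uses $a^2\ge n^{-0.1}$ and $(2r)^{4r}\le n^{0.08}$. So when $M\ge n^{3/4}/4$, the conditional mean of $\Psi$ is at least $n^{0.55}/4$, while its conditional variance is at most $e^4n^{1.01}$. By Chebyshev's inequality $\Prob(\mathcal E)=o(1)$, a contradiction.
\end{proof}

\section{Learning, Inference and Noisy Activation Functions}\label{sec:apps}

In this section $d=1$ and $\eps=1/2$. We assume a membership oracle for $S$ and Assumption~\ref{asp:survival}.

\begin{corollary}\label{cor:learn}
Let $\mathcal F$ be a class of real functions. Suppose that an algorithm, for every covariate distribution and every $f\in\mathcal F$, attains mean squared error $\rho$ with probability $9/10$ from $m$ i.i.d.\ samples with noise $\N(0,\sigma_*^2)$. Let $n\ge\max\{4m,50\}$, and let the covariates of the truncated samples be i.i.d.\ from any distribution $\mathcal D$. Then one call to the algorithm and $\poly(n/a)$ additional time give $\hat f$ with $\E_{\mathcal D}(\hat f-f)^2\le2\rho$, with probability at least $4/5$.
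\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}, and replace its output by the clean vector at a cost of $1/n$. At least $n/4$ samples are kept, except with probability $e^{-n/8}$. The kept pairs are i.i.d.\ ordinary regression samples. Their covariate law has density $p(f(x))/\E_{\mathcal D}\,p(f(x))\ge1/2$ relative to $\mathcal D$. So error $\rho$ under that law implies error $2\rho$ under $\mathcal D$.
\end{proof}

Now consider a noisy ReLU, which outputs $\max\{0,f(x)+\xi\}$ with $\xi\sim\N(0,1)$. Suppose that $f\ge-t$ for a known $t$. Dropping the zero outputs leaves a truncated sample with $S=(0,\infty)$ and $a=\Prob(\xi>t)$. The original input law has density at most $1/a$ relative to the law of the remaining inputs. Corollary~\ref{cor:learn} therefore learns $\mathcal F$ from $n$ nonzero outputs, with error $2\rho/a$ under the original input law.

\begin{corollary}\label{cor:linear}
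Let $f(x)=\langle w^*,x\rangle$ on $\R^k$, with fixed covariates. Let $\hat w$ be the least squares estimate computed from the samples kept by Theorem~\ref{thm:main}, and let $V=\sum_{i\in T}x^{(i)}x^{(i)\top}$.
\begin{enumerate}
\item[(i)] Fix $v\in\R^k$ and $t>0$. The interval $\langle v,\hat w\rangle\pm t\sigma_*\sqrt{v^\top V^{-1}v}$, taken to be $\R$ if $V$ is singular, contains $\langle v,w^*\rangle$ with probability at least $\Prob(|\xi|\le t)-1/n$.
\item[(ii)] Suppose that $X=\frac1n\sum_ix^{(i)}x^{(i)\top}$ is invertible and $x^{(i)\top}X^{-1}x^{(i)}\le n/(16\log(100k))$ for all $i$. Then $|X^{1/2}(\hat w-w^*)|\le10\sigma_*\sqrt{k/n}$ with probability at least $0.95-1/n$.
\end{enumerate}
\end{corollary}

\begin{proof}
For the clean vector, given $T$ with $V$ invertible, $\hat w\sim\N(w^*,\sigma_*^2V^{-1})$. This proves (i).

The matrix Chernoff bound \cite{Tro12} concerns a sum of independent positive semidefinite $k\times k$ matrices of norm at most $s$. If the mean of the sum has least eigenvalue $\lambda$, then the sum has least eigenvalue at least $\lambda/2$, except with probability $ke^{-\lambda/(8s)}$. We apply it to $(nX)^{-1/2}V(nX)^{-1/2}$, for which $\lambda\ge1/2$. This gives $V\succeq nX/4$ with probability $0.99$. By Markov's inequality, $|V^{1/2}(\hat w-w^*)|^2\le25k\sigma_*^2$ except with probability $0.04$.
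\end{proof}

Compared with \cite{DGTZ19}, part (ii) loses a factor of about $\log n/\log\log n$. In return it needs no norm bounds and runs in polynomial time for every measurable $S$. Part (i) uses only Definition~\ref{def:clean}. So it also holds for unknown $S$ under the assumptions of Theorem~\ref{thm:unknown}, with $\delta$ in place of $1/n$.

\appendix

\section{Proofs Omitted from the Main Text}

We first prove three lemmas about polynomials, then Proposition~\ref{prop:dual}, and finally Lemma~\ref{lem:cell}.

\subsection{Trigonometric Polynomials with Values in a Banach Space}\label{app:circle}

\begin{lemma}\label{lem:circle}
Let $F(z)=\sum_{|j|\le D}F_je^{ijz}$ have coefficients in a complex Banach space, and let $\rho>0$. For all $t\in[0,2\pi)$ outside a set of measure at most $CD\rho$,
\[ \frac{\|F^{(j)}(t)\|}{j!}\le\Big(\frac{16}{j\rho}\Big)^j\|F(t)\|\qquad\text{for all }j\ge1 . \]
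\end{lemma}

\begin{proof}
We may assume $F\not\equiv0$.

\paragr{A scalar majorant.} The coefficients span a finite-dimensional space. Choose functionals $\varphi_1,\dots,\varphi_N$ of norm one with $\max_s|\varphi_s(v)|\ge\|v\|/2$ on this space, and an integer $m\ge1$ with $N^{1/(2m)}\le2$. For real $t$, the sum $\sum_s|\varphi_s(F(t))|^{2m}$ is a nonnegative trigonometric polynomial of degree at most $2mD$. By the Fej\'er--Riesz theorem it equals $|E(e^{it})|^2$, where $E$ is a polynomial of degree at most $2mD$ with no zero in the open unit disc. Thus
\[ \tfrac12\|F(t)\|\le|E(e^{it})|^{1/m}\le2\|F(t)\| . \]
For any functional $\varphi$ of norm one, $\varphi(e^{iDz}F(z))^m/E(e^{iz})$ is a rational function of $w=e^{iz}$. It has no pole in the open disc and is bounded by $2^m$ on the circle, so it is bounded by $2^m$ in the disc. Hence, for $\im z\ge0$,
\[ \|F(z)\|\le2e^{\re\Phi(z)},\qquad \Phi(z)=-iDz+\tfrac1m\log E(e^{iz}), \]
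and $e^{\re\Phi(t)}\le2\|F(t)\|$ for real $t$.

\paragr{The derivative of $\Phi$.} Summing over the zeros $w_0$ of $E$,
\[ G(w):=i\Phi'(z)=D-\frac1m\sum_{w_0}\frac{w}{w-w_0}. \]
For $|w|<1\le|w_0|$ we have $\re\frac{w}{w-w_0}\le\frac12$. So $\re G\ge0$ in the disc, which means that $\re\Phi$ is nondecreasing in $\im z$.

The function $V=\re\frac{\rho G}{1+\rho G}$ is harmonic in the disc with values in $[0,1]$. It satisfies $V(0)\le\rho D$, and $V\ge1/2$ exactly where $|G|\ge1/\rho$. The Hardy--Littlewood theorem for nontangential maximal functions \cite[Chapter I]{Gar07} gives the following. For $t$ outside a set of measure $CV(0)$, we have $V<1/2$ on the region $\{|w-e^{it}|\le4(1-|w|)\}$ of the open disc. The map $z\mapsto e^{iz}$ sends the cone $|\re z-t|\le\im z$ into this region. So $|\Phi'|\le1/\rho$ on the cone.

\paragr{Growth around $t$.} Fix such a $t$. Let $\im z\ge0$ and $s=|z-t|$. The segment from $t$ to $\re z+is$ lies in the cone and has length at most $\sqrt2s$. Therefore
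\[ \re\Phi(z)\le\re\Phi(\re z+is)\le\re\Phi(t)+\sqrt2s/\rho, \]
and so
\[ \|F(z)\|\le4e^{\sqrt2|z-t|/\rho}\,\|F(t)\| . \]
The same argument for $F(-z)$ extends this bound to $\im z\le0$, after we remove a second set of measure at most $CD\rho$. Cauchy's estimate on the circle of radius $j\rho/\sqrt2$ around $t$ proves the lemma, since $4\sqrt2e<16$.
\end{proof}

\subsection{Auxiliary Lemmas on Gaussian Polynomials}

Let $P$ be a polynomial of degree at most $D$ on $\R^d$ with values in a complex Banach space. Expand
\begin{equation}\label{eq:taylor}
P(x\cos\beta+\zeta\sin\beta)=P(x)+\sum_{j\ge1}\beta^jA_j(x,\zeta).
\end{equation}
Each $A_j$ has degree at most $j$ in $\zeta$, because every factor of $\zeta$ comes with a factor $\sin\beta$.

\begin{lemma}\label{lem:taylor}
Let $\rho>0$ and $x\sim\N(\nu,I)$ with $|\nu|\le R$. Except with probability $C(1+R)D\rho$,
\[ \big(\E_\zeta\|A_j(x,\zeta)\|^2\big)^{1/2}\le(C/\rho)^j\,\|P(x)\|\qquad\text{for all }j\ge1 . \]
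\end{lemma}

\begin{proof}
Call $(x,\zeta)$ \emph{bad} if $\|A_j(x,\zeta)\|>(16/(j\rho))^j\|P(x)\|$ for some $j\ge1$. Put $x_t=x\cos t+\zeta\sin t$ and $\zeta_t=-x\sin t+\zeta\cos t$. Apply Lemma~\ref{lem:circle} to $F(t)=P(x_t)$. It shows that, for every $(x,\zeta)$, the pair $(x_t,\zeta_t)$ is bad only on a set of $t$ of measure at most $CD\rho$.

If $(x,\zeta)$ is standard Gaussian, then so is $(x_t,\zeta_t)$. So the probability of a bad pair when $x\sim\N(\nu,I)$ equals
\[ \frac1{2\pi}\,\E\int_0^{2\pi}L_\nu(x_t)\,\one\{(x_t,\zeta_t)\text{ is bad}\}\,dt\le CD\rho\;\E\max_tL_\nu(x_t). \]
Moreover,
\[ \E\max_tL_\nu(x_t)\le1+\int_0^{2\pi}\E\big[|\langle\nu,\zeta_t\rangle|\,L_\nu(x_t)\big]dt\le1+2\pi R . \]
By Markov's inequality, $\Prob_\zeta(\text{bad})\le1/2$ for all $x$ outside an event of probability $C(1+R)D\rho$. For these $x$, apply Fact~\ref{fact:cw} to each $A_j(x,\cdot)$. The factors $j^j$ cancel.
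\end{proof}

\begin{lemma}\label{lem:cond}
Let $\zeta,g$ be independent standard Gaussian vectors, and let $v=\zeta\cos\vartheta+g\sin\vartheta$ with $\vartheta\in[0,\pi/2]$. If $Z(\zeta,g)$ has degree at most $j$ in $\zeta$ and pure Hermite degree $m$ in $g$, then
\[ \|\E[Z\mid v]\|_8\le4^{j+m}\sin^m\!\vartheta\,\|Z\|_2 . \]
\end{lemma}

\begin{proof}
Let $F(v)$ have pure Hermite degree $N$. Let $\zeta'$ and $g'$ be copies of $\zeta$ and $g$ with correlations $s$ and $t$, and form $v'$ from them. Then
\[ \E[F(v)F(v')]=(s\cos^2\vartheta+t\sin^2\vartheta)^N\|F\|_2^2 . \]
Compare coefficients in $s$ and $t$. We find that $F(v)$ has total Hermite degree $N$ in $(\zeta,g)$, and that its component of bidegree $(N-m,m)$ has squared norm at most $2^N\sin^{2m}\!\vartheta\,\|F\|_2^2$.

Write $Z=\sum_{i\le j}Z_i$ with $Z_i$ of bidegree $(i,m)$. By duality, $\E[Z_i\mid v]$ has pure degree $i+m$ and norm at most $2^{(i+m)/2}\sin^m\!\vartheta\,\|Z_i\|_2$. These functions are orthogonal. So $\E[Z\mid v]$ has degree at most $j+m$ and $L^2$ norm at most $2^{(j+m)/2}\sin^m\!\vartheta\,\|Z\|_2$. Now apply Fact~\ref{fact:hyper} and $\sqrt{14}<4$.
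\end{proof}

\subsection{The Dual Inequality at One Scale}

Fix $W$ and $P$ as in Proposition~\ref{prop:dual}. Let $b=\log B$, and let $c_0\le1/2$ be a small absolute constant. For $\omega\in[\sqrt\eta,c_0]$ put $\beta=\theta\sqrt b/\omega$. By \eqref{eq:eta}, $\theta\le\beta\le\omega/(1+R)$.

Write $u=x\cos\beta+\zeta\sin\beta$, where $x,\zeta,g$ are independent standard Gaussian vectors. Define acute angles $\kappa$ and $\vartheta$ by $\cos\kappa=\cos\beta\cos\theta$ and $\sin\vartheta=\sin\theta/\sin\kappa$. Then
\[ y=x\cos\kappa+v\sin\kappa,\qquad v=\zeta\cos\vartheta+g\sin\vartheta . \]
Since $\beta/2\le\sin\beta\le\sin\kappa\le2\beta$,
\begin{equation}\label{eq:angles}
\sqrt b\,\sin\vartheta\le2\omega,\qquad R\sin\kappa\le2\omega .
\end{equation}
Let $\overline W(x)=\E[W(y)\mid x]$, and let $\Prob_W$ be the probability measure with density $W(y)$.

\begin{lemma}\label{lem:scale}
There are a set of \emph{good} points $x$, with $\Prob_W(x\text{ is not good})\le C\eta/\omega^2$, and a function $\Lambda(x,v)\ge0$ such that for good $x$
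\[ \E[(W+P)_+\mid x,v]\ge W(y)\,(1-2\Lambda),\qquad \E[W\Lambda^4\mid x]\le C\omega^4\,\overline W(x). \]
\end{lemma}

\begin{proof}
Let $p=1+1/b$ and $\rho=\beta/\omega$. Regard $u\mapsto P(u,\cdot)$ as a polynomial with values in complex $L^p$ of the variable $g$. Call $x$ good if the conclusion of Lemma~\ref{lem:taylor} holds at $x$ and $\|P(x,\cdot)\|_2\le B^2\overline W(x)$.

Under $\Prob_W$ the vector $x$ has density $\overline W$ relative to the standard Gaussian. This law is a mixture of laws $\N(\mu\cos\kappa,I)$ with $|\mu|\le R$. So the first condition fails with probability at most $C(1+R)D\rho\le C\eta/\omega^2$. The second fails with probability at most $\E\|P(x,\cdot)\|_2/B^2\le1/B\le\eta$.

\paragr{Normalization.} Fix a good $x$, and put
\[ q(g)=P(x,g),\qquad \chi(g)=\one\{\overline W+q(g)>0\},\qquad N=\E_g(\overline W+q)_+ . \]
Since $\E q=0$, we have $N\ge\overline W$ and $N\ge\E q_+=\|q\|_1/2$. Also $\|q\|_2\le B^2N$. H\"older's inequality with $\lambda=2/(b+1)$ gives
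\[ \|q\|_p\le\|q\|_1^{1-\lambda}\|q\|_2^\lambda\le2e^4N . \]
Define $Q(\zeta,g)=\chi(g)\,(\overline W+P(u,g))/N$. By \eqref{eq:taylor}, $Q=\sum_{j\ge0}Q_j$ in $L^2$, where $Q_0=(\overline W+q)_+/N$ and $Q_j=\beta^j\chi A_j/N$ for $j\ge1$. Each $Q_j$ has degree at most $j$ in $\zeta$. Because $x$ is good,
\[ \big(\E_\zeta\|Q_j(\zeta,\cdot)\|_p^2\big)^{1/2}\le C(C\omega)^j\qquad\text{for all }j\ge0 . \]

\paragr{Conditioning on $v$.} Let $\Pi_m$ act on the variable $g$. Applying Fact~\ref{fact:hyper} for each $\zeta$ gives $\|\Pi_mQ_j\|_2\le Cb^{m/2}(C\omega)^j$. Also $\Pi_0Q_0=1$. By Lemma~\ref{lem:cond} and \eqref{eq:angles},
\[ \|\E[Q\mid v]-1\|_8\le C\sum_{(j,m)\ne(0,0)}(4C\omega)^j(8\omega)^m\le C\omega, \]
provided that $c_0$ is small enough.

Next, $L_\mu(y)=L_{\mu\cos\kappa}(x)L_{\mu\sin\kappa}(v)$. So $W/\overline W$ is a convex combination of functions $L_\nu(v)$ with $|\nu|\le2\omega$. By Fact~\ref{fact:hyper},
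\[ \|W/\overline W-1\|_8\le\sum_{m\ge1}\frac{(2\sqrt7\,\omega)^m}{\sqrt{m!}}\le C\omega . \]
Set $\Lambda=|\E[Q\mid v]-1|+2|W/\overline W-1|$. Then $\|\Lambda\|_8\le C\omega$. The second claim follows, since $\E[W\Lambda^4\mid x]\le\overline W\,\|W/\overline W\|_2\,\|\Lambda\|_8^4$.

\paragr{The lower bound.} The factor $\chi\overline W/N$ lies in $[0,1]$. Hence
\[ (W+P)_+\ge\frac{\chi\overline W}{N}(W+P)\ge\overline WQ-|W-\overline W| . \]
Taking conditional expectations gives $\E[(W+P)_+\mid x,v]\ge W-\overline W\Lambda$. If $\overline W\le2W$, this is at least $W(1-2\Lambda)$. Otherwise $\Lambda\ge1$, and the first claim is trivial.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

We may assume $\eta\le c_0^2\alpha_W$, since otherwise the right-hand side is negative for large $C$. Let $\omega_i=2^i\sqrt\eta$ for $i=0,\dots,i_*$, where $i_*$ is the last index with $\omega_{i_*}\le c_0$. The corresponding angles $\beta_i$ decrease with $i$.

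We couple the scales by a standard Brownian motion $(u_t)$ in $\R^d$, independent of $g$, with $u=u_1$. Put
\[ t_i=\cos^2\beta_i,\qquad x_i=u_{t_i}/\cos\beta_i,\qquad \zeta_i=(u_1-u_{t_i})/\sin\beta_i . \]
The times $t_i$ increase, and $(\zeta_i,g)$ is independent of the path up to time $t_i$. Let $v_i$ and $\Lambda_i$ be the objects of Lemma~\ref{lem:scale} at scale $\omega_i$.

Let $\mathcal E_i$ be the event that $i$ is the first index for which $x_i$ is good at scale $\omega_i$. This event depends only on the path up to time $t_i$. Lemma~\ref{lem:scale} at scale $\omega_{i-1}$ gives $\Prob_W(\mathcal E_i)\le C4^{-i}$ for $i\ge1$, and the same bound is trivial for $i=0$. Since $\omega_{i_*}>c_0/2$, the $\Prob_W$-probability that no index is good is at most $C\eta$.

On $\mathcal E_i$ we condition on the path up to time $t_i$ and on $v_i$. These determine $y$. The first claim of Lemma~\ref{lem:scale} gives
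\[ \E[\one_S(W+P)_+]\ge\sum_i\E[\one_{\mathcal E_i}\one_SW(1-2\Lambda_i)]\ge\alpha_W-C\eta-2\sum_i\E[\one_{\mathcal E_i}\one_SW\Lambda_i]. \]
By H\"older's inequality and the second claim,
\[ \E[\one_{\mathcal E_i}\one_SW\Lambda_i]\le\alpha_W^{3/4}\,\E[\one_{\mathcal E_i}W\Lambda_i^4]^{1/4}\le C\alpha_W^{3/4}\,\omega_i\,\Prob_W(\mathcal E_i)^{1/4}\le C\alpha_W^{3/4}\,2^{i/2}\sqrt\eta . \]
As $2^{i_*}\le\eta^{-1/2}$, the sum over $i$ is at most $C\alpha_W^{3/4}\eta^{1/4}$. Finally, $\eta\le\eta^{1/4}\alpha_W^{3/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

After a translation, $A\subseteq[-\frac12,\frac12]$. Let $\alpha_0\le|A|$ be its standard Gaussian mass, and let
\[ \mathrm{val}(H)=\E H-B\|\Gamma H\|_2 . \]
By Lemma~\ref{lem:exist} with $\mathcal M=\{0\}$, some filter has value at least $(\alpha_0-C\eta^{1/4}\alpha_0^{3/4})_+$. If $\alpha_0=0$, the zero filter does. We compute a filter whose value is within $3/B$ of the optimum.

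\paragr{Discretization.} Use the coordinates $(y,g)$, so that $u=(y-g\sin\theta)/\cos\theta$. For $0\le j\le D$ put
\[ \kappa_j(y,g)=\frac{(h_j\phi)(u)}{\cos\theta},\qquad M_j^H(g)=\E_u[Hh_j]=\int H\,\kappa_j\,dy . \]
Cram\'er's inequality states that $|h_j(u)|\le1.09\,e^{u^2/4}$, and $(h_j\phi)'=-\sqrt{j+1}\,h_{j+1}\phi$. So $|\kappa_j|\le1$, and $\kappa_j$ is $C\sqrt D$-Lipschitz. By \eqref{eq:gamma}, $\mathrm{val}(H)=\mathcal V(M^H)$, where
\[ \mathcal V(M)=\E M_0-B\Big(\sum_{j\le D}\Var\,M_j\Big)^{1/2}. \]
The functional $\mathcal V$ is concave and $(B+1)$-Lipschitz in the $L^2$ norm. It does not decrease when $M$ is replaced by a conditional expectation.

Let $N=\lceil CDB^2\rceil$. Split the range of $y$ into $N$ intervals $I$ of length $1/N$. Split the range of $g$ into intervals $J$: those of length $1/N$ that tile $[-N,N]$, and two rays. The rays have Gaussian mass at most $N^{-2}$. Fix points $y_I\in I$ and $g_J\in J$.

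Let $s_I=|A\cap I|$. By Hoeffding's inequality, $\poly(N,\ell)$ random oracle calls give estimates $\hat s_I\in[0,1/N]$ with $|\hat s_I-s_I|\le N^{-2}$ for all $I$, except with probability $e^{-\ell}$. If $A$ is a list of intervals, we compute $s_I$ exactly.

For an array $t=(t_{IJ})$ with entries in $[0,1]$, let $H^t$ be the filter equal to $t_{IJ}\one_A(y)$ on $I\times J$. Let
\[ \hat M_j^t(g)=\sum_It_{IJ}\,\hat s_I\,\kappa_j(y_I,g_J)\qquad\text{for }g\in J . \]
The bounds on $\kappa_j$ have two consequences.
\begin{itemize}
\item For every array $t$ we have $\|M^{H^t}-\hat M^t\|_2\le CD/N$.
\item For a filter $H$, let $t_{IJ}=s_I^{-1}\E[\int_IH\,dy\mid g\in J]$, with $t_{IJ}=0$ if $s_I=0$. Then $t_{IJ}\in[0,1]$, and $\hat M^t$ is within $CD/N$ in $L^2$ of the conditional expectation of $M^H$ given $J$.
\end{itemize}
By the choice of $N$, each of these errors changes $\mathcal V$ by at most $1/B$. We solve
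\begin{equation}\label{eq:program}
\max\big\{\mathcal V(\hat M^t)\ :\ 0\le t_{IJ}\le1\big\}
\end{equation}
to accuracy $1/B$. This is a concave program over a cube of dimension $O(N^3)$, with a polynomially bounded Lipschitz constant. Projected supergradient ascent solves it in time $\poly(e^\ell)$. The resulting filter $H=H^t$ satisfies
\[ \mathrm{val}(H)\ge(\alpha_0-C\eta^{1/4}\alpha_0^{3/4})_+-3/B . \]
Consequently $\|\Gamma H\|_2\le2/B$ and $\alpha_0-\E H\le C\eta^{1/4}|A|^{3/4}+3\eta$.

\paragr{Proof of (i).} We have $\alpha_0-\E H=\int_A\Prob(\bot\mid y)\,\phi(y)\,dy$, and $\phi\ge1/3$ on the cell.

\paragr{Proof of (ii).} Let $|\mu|\le3\sqrt\ell$, $\nu=\mu\cos\theta$ and $m=D+1$. We apply Lemma~\ref{lem:error} with
\[ q(u)=e^{-\nu^2/2}\sum_{j\le D}\frac{(\nu u)^j}{j!}. \]
Both $|q|$ and $|L_\nu-q|$ are at most $e^{|\nu u|-\nu^2/2}$. Hence $\|q\|_2\le\sqrt2e^{\nu^2/2}$ and $\|L_\nu-q\|_1\le2$. The second term in Lemma~\ref{lem:error} is therefore at most $6e^{9\ell/2}/B$.

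For the first term, suppose that $H>0$ and $|g|\le\sigma_*/4$. Then $|u|\le1$, so $|\nu u|\le\nu^2/4+1$. We also have $e^{\nu^2/2}\ge(\nu^2/2)^m/m!$. Together these give
\[ |L_\nu-q|\le e^{|\nu u|-\nu^2/2}\frac{|\nu|^m}{m!}\le e\,\Big(\frac{2^m}{m!}\Big)^{1/2}\le e\,\ell^{-m/4}\le e^{1-C_1\ell/4}. \]
The third inequality uses $m!\ge(m/e)^m$ and $m\ge C_1\sqrt\ell$.

The region $|g|>\sigma_*/4$ contributes at most $4\,\Prob(|g|>\sigma_*/4)$, where $g\sim\N(\mu/\sigma_*,1)$. Since $\sigma_*\ge C_2\sqrt\ell$, this is at most $e^{-C_1\ell}$. For large $C_1$ the three contributions sum to at most $e^{-3\ell}$. \qed

\end{document}
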